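\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}[section]
\newtheorem{con}[theo]{Condition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{ex}[theo]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\half}{\tfrac12}
\newcommand{\toP}{\stackrel{P}{\longrightarrow}}
\newcommand{\toD}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pf}[1]{\medskip\noindent{\it #1.}\ }
\newcommand{\qed}{\hfill$\Box$\medskip}

\title{A short proof of rate optimality and efficiency for estimators
of ergodic diffusions sampled at high frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
S\o rensen (2024) gave conditions under which an approximate martingale
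estimating function for an ergodic diffusion, observed at high frequency
over a growing time interval, yields rate optimal and efficient estimators.
We give a short, self-contained proof of this result, including existence,
uniqueness and variance estimation. Taylor's formula turns the estimating
function into a cubic polynomial in the normalized increment of the process,
up to a negligible remainder. Every limit in probability is then read off
from one law of large numbers for the first four powers of that increment.
No expansions in powers of the generator, iterated stochastic integrals or
tightness arguments are needed. The proof also shows that one of the two
conditions imposed for rate optimality is redundant: Jacobsen's condition
suffices.
\end{abstract}

\section{Introduction}

Diffusion models are specified in continuous time but fitted to discrete
data, and their transition densities are rarely explicit. Many substitutes
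for the likelihood have therefore been studied. Among them are the Gaussian
approximations of Florens-Zmirou (1989), Yoshida (1992) and Kessler (1997),
and the martingale estimating functions of Bibby and S\o rensen (1995) and
Kessler and S\o rensen (1999). S\o rensen (2024), cited below as [S], treats
these in a common framework and gives criteria for an estimator to be optimal
when the sampling frequency is high. The purpose of this paper is to prove
that result by a simpler method.

The model is
\begin{equation}\label{sde}
dX_t=b(X_t;\alpha)\,dt+\sigma(X_t;\beta)\,dW_t,\qquad
\theta=(\alpha,\beta)\in\Theta\subseteq\R^2,
\end{equation}
and we put $v=\sigma^2$. The process is observed at the times
$t_i=i\Delta_n$, $0\le i\le n$, where $\Delta_n\to0$ and
$n\Delta_n\to\infty$. A {\it $G_n$-estimator} is a zero of
\[
G_n(\theta)=\sum_{i=1}^n g(\Delta_n,X_{t_i},X_{t_{i-1}};\theta),
\]
where $g(t,y,x;\theta)$ takes values in $\R^2$ and each summand has, under
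$P_\theta$, a conditional mean of order $\Delta_n^\kappa$ for some
$\kappa\ge2$. The criteria involve only the two vector functions
\[
p(x;\theta)=\partial_y g(0,x,x;\theta),\qquad
q(x;\theta)=\partial_y^2 g(0,x,x;\theta).
\]
They go back to the theory of small $\Delta$-optimality of Jacobsen (2001).
The first, {\it Jacobsen's condition}, concerns the rate of convergence.

\begin{con}\label{rate}
$p_2(x;\theta)=0$ for all $x$ and $\theta$.
\end{con}

The second concerns the asymptotic variance.

\begin{con}\label{eff}
For all $x$ and $\theta$,
\[
p_1(x;\theta)=\frac{\partial_\alpha b(x;\alpha)}{v(x;\beta)},\qquad
q_2(x;\theta)=\frac{\partial_\beta v(x;\beta)}{v(x;\beta)^2}.
\]
\end{con}

The main result of [S] consists of its Theorems 3.2 and 4.1, which rest on
its Theorem 3.1. It says that Condition \ref{rate}, together with
\begin{equation}\label{extra}
\partial_\alpha q_2(x;\theta)=0,
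\end{equation}
gives the optimal rates $\sqrt{n\Delta_n}$ for $\alpha$ and $\sqrt n$ for
$\beta$, and that Condition \ref{eff} then gives efficiency. We prove all
three theorems, under the same numbers, and we do not assume (\ref{extra}).

The proof in [S] applies stochastic calculus to $g$ itself. The conditional
means of $g$, of $\partial_\theta g$ and of products of up to four factors
are expanded one by one by means of the generator. Pointwise limits follow
from lemmas of Kessler (1997) and Genon-Catalot and Jacod (1993). They are
made uniform in $\theta$ by proving tightness under three different
normalizations, which requires moment bounds for single, double and triple
stochastic integrals (Lemma 5.4 of [S]). The companion theories for a fixed
time interval and for jump-diffusions are in Jakobsen and S\o rensen (2017,
2019). Jacod and S\o rensen (2018) treat a particular quadratic estimating
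function, and Nguyen (2026) treats maximum likelihood estimation by density
expansions; neither covers a general $g$.

Here stochastic calculus is applied only to the normalized increment
$Z_i=(X_{t_i}-X_{t_{i-1}})/\sqrt{\Delta_n}$, and only to find its first four
conditional moments. The function $g$ is handled by the ordinary Taylor
formula, which reduces it to terms $c(X_{t_{i-1}};\theta)Z_i^k$ and a
remainder that is bounded pathwise, uniformly in $\theta$. The parameter is
thus separated from the noise, and a single lemma on averages of such terms
serves for all the normalizations. Finally, we linearize the estimating
equation first in $\alpha$, with $\beta$ at its true value, and then in
$\beta$. The term that (\ref{extra}) was introduced to remove is zero on this
path.

The individual tools are known. Conditional moments and weighted averages of
powers of increments are basic to Florens-Zmirou (1989) and Kessler (1997),
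and normalized increments are used throughout Jacod and Protter (2012).
Obtaining uniformity from the inequalities of Sobolev and Burkholder, and
treating the two parameters in turn, are standard in quasi-likelihood
analysis; see Yoshida (2011) and Masuda (2013). The contraction argument for
existence is that of Yuan and Jennrich (1998) and Jacod and S\o rensen (2018).
Our contribution is to reduce the general theorem to these tools and to remove
(\ref{extra}). Beyond elementary It\^o calculus, we quote only the ergodic
theorem, the Burkholder--Davis--Gundy inequality and the martingale central
limit theorem. Theorem 4.4 of [S], a separate construction of functions
satisfying Conditions \ref{rate} and \ref{eff} from Godambe--Heyde optimal
weights, is not considered.

Section \ref{model} lists the assumptions. The results on rates are stated in
Section \ref{ratesec} and the result on efficiency in Section \ref{effsec}.
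All proofs are in Section \ref{proofs}.

\section{Model, conditions and notation}\label{model}

As in [S], the set $\Theta$ is convex and has the true value
$\theta_0=(\alpha_0,\beta_0)$ as an interior point. Under $P_\theta$, the
process $X$ is the Markov solution of (\ref{sde}), adapted to the filtration
$(\mathcal F_t)$ generated by $X_0$ and $W$. Its state space is an interval
$(\ell,r)$, possibly unbounded, on which $v>0$. We may assume that
$\Delta_n\le1$.

A function $f(t,y,x;\theta)$, in which some arguments may be absent, has
{\it polynomial growth} if for each compact $K\subseteq\Theta$ there is a $C$
such that $|f|\le C(1+|x|+|y|)^C$ on $[0,1]\times(\ell,r)^2\times K$. Let
$\CC$ be the class of functions $c(x;\theta)$ such that $c$ and
$\partial_\theta c$ are continuous and have polynomial growth. It is closed
under sums and products. For vectors and matrices these notions apply
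entrywise.

\begin{con}\label{conX}
For every $\theta\in\Theta$:
\begin{itemize}
\item[(1)] For some $x^\#\in(\ell,r)$, the scale density
$s(x;\theta)=\exp(-2\int_{x^\#}^x b(y;\alpha)/v(y;\beta)\,dy)$ has infinite
integral over both $(\ell,x^\#)$ and $(x^\#,r)$, and $1/(sv)$ is proportional
to a probability density $\mu_\theta$ with moments of all orders.
\item[(2)] $\sup_t E_\theta|X_t|^m<\infty$ for all $m\ge1$.
\item[(3)] $b,\sigma\in\CC$, and $\partial_x\sigma$ and $\partial_x^2\sigma$
are continuous and have polynomial growth.
\item[(4)] $b(\cdot\,;\alpha)$ and $\sigma(\cdot\,;\beta)$ are Lipschitz.
\end{itemize}
\end{con}

\begin{con}\label{cong}
\mbox{}
\begin{itemize}
\item[(1)] There are $\kappa\ge2$ and a function $R$ of polynomial growth
such that, for all $\theta\in\Theta$,
\begin{equation}\label{mart}
E_\theta\big(g(\Delta_n,X_{t_i},X_{t_{i-1}};\theta)\mid X_{t_{i-1}}\big)
=\Delta_n^\kappa R(\Delta_n,X_{t_{i-1}};\theta).
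\end{equation}
\item[(2)] The derivatives $\partial_t^j\partial_y^k\partial_\theta^l g$ with
$0\le j\le2$, $0\le k\le4$ and $0\le l\le2$ are continuous and have polynomial
growth.
\end{itemize}
\end{con}

When $R=0$, we call $G_n$ a {\it martingale estimating function}. These are
Conditions 2.2 and 2.3 of [S], with fewer derivatives. In [S] the growth
bounds are said to hold ``for fixed $t\le1$''. We take the constant to be the
same for all such $t$. This is how the bounds are used in the proof of
Lemma 5.4 of [S], and how they are stated in Jakobsen and S\o rensen (2019).

We write $b_0,\sigma_0,v_0$ for the coefficients at $\theta_0$, and
$b,\sigma,v$ for those at a variable $\theta$. We also write
\[
\mu(c)=\int_\ell^r c(x;\theta)\mu_{\theta_0}(x)\,dx .
\]
For $c\in\CC$, dominated convergence shows that $\mu(c)$ is a continuously
differentiable function of $\theta$ with derivative $\mu(\partial_\theta c)$.

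The following identities appear in Lemma 2.4 of [S]. They are proved again in
Section \ref{proofs}.

\begin{lem}\label{ident}
Under Conditions \ref{conX} and \ref{cong}, for all $x$ and $\theta$,
\[
g(0,x,x;\theta)=0,\qquad \partial_t g(0,x,x;\theta)=-bp-\half vq .
\]
\end{lem}

Thus the Taylor expansion of any such $g$ begins with the quadratic estimating
function $p\,(y-x-tb)+\half q\,((y-x)^2-tv)$. This explains why only $p$ and
$q$ appear in the results.

\section{Optimal rate}\label{ratesec}

All limits are under $P_{\theta_0}$. Define
\[
\gamma(\theta)=\mu\big((b_0-b)p+\half(v_0-v)q\big),\qquad
V(\theta)=\mu(v_0\,pp^T),
\]
and
\[
S=\begin{pmatrix}
\mu(p_1\,\partial_\alpha b)&\half\mu(q_1\,\partial_\beta v)\\[1mm]
\mu(p_2\,\partial_\alpha b)&\half\mu(q_2\,\partial_\beta v)
\end{pmatrix}\quad\text{evaluated at }\theta=\theta_0 .
\]
We abbreviate $g(\Delta_n,X_{t_i},X_{t_{i-1}};\theta)$ to $g^{n,i}(\theta)$.

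\begin{theo}\label{th1}
Let Conditions \ref{conX} and \ref{cong} hold, let $\gamma(\theta)\ne0$ for
$\theta\ne\theta_0$, and let $S$ be invertible. Then there is a consistent
sequence $\hat\theta_n=(\hat\alpha_n,\hat\beta_n)$ such that, for each compact
$K\subseteq\Theta$ with $\theta_0$ in its interior, $\hat\theta_n$ is the
unique zero of $G_n$ in $K$ with probability tending to one. It satisfies
\begin{equation}\label{var1}
\frac1{n\Delta_n}\partial_{\theta^T}G_n(\hat\theta_n)\toP-S,\qquad
\frac1{n\Delta_n}\sum_{i=1}^n g^{n,i}(\hat\theta_n)g^{n,i}(\hat\theta_n)^T
\toP V(\theta_0).
\end{equation}
If $n\Delta_n^{2\kappa-1}\to0$, or if $G_n$ is a martingale estimating
function, then
\begin{equation}\label{clt1}
\sqrt{n\Delta_n}\,(\hat\theta_n-\theta_0)\toD
N_2\big(0,S^{-1}V(\theta_0)(S^T)^{-1}\big).
\end{equation}
\end{theo}

Under Jacobsen's condition $\beta$ is estimated at a faster rate. Put
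\[
W_1(\theta)=\mu(v_0p_1^2),\qquad
W_2(\theta)=\half\mu\big([v_0^2+\half(v_0-v)^2]\,q_2^2\big),
\]
and $D_n=\diag\big(1/\sqrt{n\Delta_n},\,1/(\Delta_n\sqrt n)\big)$.

\begin{theo}\label{th2}
Let Conditions \ref{rate}, \ref{conX} and \ref{cong} hold. Suppose that
$S_{11}\ne0$, that $S_{22}\ne0$, and that
\[
\mu\big((b_0-b)p_1\big)\ne0\ \text{ if }\alpha\ne\alpha_0,\qquad
\mu\big((v_0-v)q_2\big)\ne0\ \text{ if }\beta\ne\beta_0 .
\]
Then the conclusions of Theorem \ref{th1} hold, and
\begin{equation}\label{var2}
D_n\sum_{i=1}^n g^{n,i}(\hat\theta_n)g^{n,i}(\hat\theta_n)^TD_n\toP
\diag\big(W_1(\theta_0),W_2(\theta_0)\big).
\end{equation}
If $n\Delta_n^{2(\kappa-1)}\to0$, or if $G_n$ is a martingale estimating
function, then
\begin{equation}\label{clt2}
\begin{pmatrix}\sqrt{n\Delta_n}\,(\hat\alpha_n-\alpha_0)\\[1mm]
\sqrt n\,(\hat\beta_n-\beta_0)\end{pmatrix}\toD
N_2\left(0,\ \diag\left(\frac{W_1(\theta_0)}{S_{11}^2},
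\frac{W_2(\theta_0)}{S_{22}^2}\right)\right).
\end{equation}
\end{theo}

\begin{ex}\rm
Take the stationary solution of $dX_t=-\alpha X_t\,dt+\sqrt\beta\,dW_t$, where
$\alpha,\beta>0$, and
\[
g_1=-x(y-x+\alpha xt),\qquad g_2=(1+\alpha x^2)\big((y-x)^2-\beta t\big).
\]
Then $\kappa=2$, $p_1=-x$, $p_2=0$ and $q_2=2(1+\alpha x^2)$. Condition
(\ref{extra}) fails, but Theorem \ref{th2} applies. Hence $\hat\beta_n$ is
asymptotically normal at rate $\sqrt n$ when $n\Delta_n^2\to0$.
\end{ex}

\section{Efficient estimating functions}\label{effsec}

Define, at $\theta=\theta_0$,
\[
\mathcal I_1=\mu\big((\partial_\alpha b)^2/v\big),\qquad
\mathcal I_2=\half\mu\big((\partial_\beta v/v)^2\big).
\]
The matrix $\diag(\mathcal I_1,\mathcal I_2)$ is the Fisher information in the
local asymptotic normality theorem of Gobet (2002). As in [S], an estimator is
called {\it efficient} if, normalized as in (\ref{clt2}), it has a centred
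normal limit whose covariance is the inverse of this matrix.

\begin{theo}\label{th3}
Let the assumptions of Theorem \ref{th2} and Condition \ref{eff} hold. If
$n\Delta_n^{2(\kappa-1)}\to0$, or if $G_n$ is a martingale estimating function,
then $\hat\theta_n$ is efficient. Moreover,
\[
\frac1{n\Delta_n}\sum_{i=1}^n g_1^{n,i}(\hat\theta_n)^2\toP\mathcal I_1,\qquad
\frac1{n\Delta_n^2}\sum_{i=1}^n g_2^{n,i}(\hat\theta_n)^2\toP\mathcal I_2 .
\]
\end{theo}

In Theorem 4.1 of [S] the last limit is printed without the factor $\half$
contained in $\mathcal I_2$. This is a misprint, as formula (3.10) of that
paper shows.

\section{Proofs and lemmas}\label{proofs}

We use three classical results. Here $\|\cdot\|_m$ is the $L^m$-norm.

\begin{itemize}
\item[(A)] {\it The ergodic theorem} (It\^o and McKean, 1965, Section 6.8).
Under Condition \ref{conX}(1), $T^{-1}\int_0^Tf(X_s)\,ds\to\mu(f)$ almost
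surely, for every bounded measurable $f$ and every initial law.

\item[(B)] {\it The Burkholder--Davis--Gundy inequality} (Kallenberg, 2002,
Chapter 26), combined with Minkowski's inequality. For $m\ge2$, martingale
differences $d_i$ and a predictable process $Y$,
\[
\Big\|\sum d_i\Big\|_m^2\le C_m\sum\|d_i\|_m^2,\qquad
\Big\|\int Y_s\,dW_s\Big\|_m^2\le C_m\int\|Y_s\|_m^2\,ds .
\]

\item[(C)] {\it The martingale central limit theorem} (Hall and Heyde, 1980,
Theorem 3.2 and the remarks after it). If a martingale difference array
satisfies $E\max_i d_{ni}^2\to0$ and $\sum_i d_{ni}^2\toP\tau^2$, a constant,
then $\sum_i d_{ni}\toD N(0,\tau^2)$.
\end{itemize}

Throughout this section,
\[
h=\sqrt{\Delta_n},\qquad Z_i=\frac{X_{t_i}-X_{t_{i-1}}}h,\qquad
E_{i-1}=E(\,\cdot\mid\mathcal F_{t_{i-1}}),\qquad
\av Y=\frac1n\sum_{i=1}^nY_i .
\]
We usually drop the index $i$. In expressions for random variables, a function
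of $x$ is then evaluated at $X_{t_{i-1}}$, and $g$ stands for $g^{n,i}(\theta)$.

For random variables that may depend on $\theta$, we write
$Y=O(\varepsilon_n)$ if $\|\sup_{\theta\in K}|Y|\,\|_m\le C_{K,m}\varepsilon_n$
for every compact $K\subseteq\Theta$ and every $m\ge1$, uniformly in $n$ and in
any time index. We write $Y=o(\varepsilon_n)$ if
$E\sup_{\theta\in K}|Y|/\varepsilon_n\to0$ for every such $K$. By H\"older's
inequality, $O$-terms can be multiplied. Their order is preserved by averaging
and, for fixed $\theta$, by conditioning. By Condition \ref{conX}(2), a function
of polynomial growth evaluated along the process is $O(1)$.

The first two lemmas do not involve $g$.

\begin{lem}\label{mom}
Under Condition \ref{conX}, $Z=O(1)$ and
\begin{align*}
E_{i-1}Z&=hb_0+O(h^2),& E_{i-1}Z^2&=v_0+O(h^2),\\
E_{i-1}Z^3&=O(h),& E_{i-1}Z^4&=3v_0^2+O(h).
\end{align*}
\end{lem}

\pf{Proof}
Put $x=X_{t_{i-1}}$ and $\delta_s=X_s-x$ for $s\in[t_{i-1},t_i]$. Integration
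over $[t_{i-1},s]$ multiplies the order of an integrand by $h^2$ for a Lebesgue
integral and, by (B), by $h$ for an It\^o integral. Hence $\delta_s=O(h)$. The
Lipschitz condition gives $b_0(X_s)=b_0(x)+O(h)$ and
$\sigma_0(X_s)=\sigma_0(x)+O(h)$, so by (\ref{sde})
\[
Z=\sigma_0(x)\xi+O(h),\qquad E_{i-1}\delta_s=(s-t_{i-1})b_0(x)+O(h^3).
\]
Here $\xi=(W_{t_i}-W_{t_{i-1}})/h$ is standard normal and independent of
$\mathcal F_{t_{i-1}}$. This gives the first, third and fourth moments. By
It\^o's formula,
\[
E_{i-1}Z^2=h^{-2}\int_{t_{i-1}}^{t_i}
E_{i-1}\big[2\delta_sb_0(X_s)+v_0(X_s)\big]\,ds .
\]
The bracket equals $v_0(x)+(2b_0(x)+v_0'(x))\delta_s+O(h^2)$, and
$E_{i-1}\delta_s=O(h^2)$. This gives the second moment.
\qed

\begin{lem}\label{lln}
Under Condition \ref{conX}, every $c\in\CC$ satisfies $\av c=\mu(c)+o(1)$ and
\begin{align*}
\av{cZ}&=h\mu(cb_0)+o(h),& \av{cZ^2}&=\av{cv_0}+o(h),\\
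\av{cZ^3}&=o(1),& \av{cZ^4}&=3\mu(cv_0^2)+o(1).
\end{align*}
\end{lem}

\pf{Proof}
Since $\Theta$ is convex with non-empty interior, it suffices to consider
compact convex sets $K$ of positive area. Let $d$ be the diameter of $K$ and
$\nu$ the uniform distribution on $K$. For a $C^1$ function $F$ and
$\theta\in K$,
\[
|F(\theta)|\le\nu(|F|)+d\int_0^1\!\!\int_K
\big|\nabla F(\theta+\lambda(\eta-\theta))\big|\,\nu(d\eta)\,d\lambda .
\]
The map $\eta\mapsto\theta+\lambda(\eta-\theta)$ sends $K$ into itself and
multiplies areas by $\lambda^2$. By H\"older's inequality, the inner integral is
therefore at most $\lambda^{-1/2}\nu(|\nabla F|^4)^{1/4}$. For random $F$ we
obtain the Sobolev inequality
\begin{equation}\label{sob}
E\sup_K|F|\le\nu(E|F|)+2d\,\nu\big(E|\nabla F|^4\big)^{1/4}.
\end{equation}

Next we show that $\av f\to\mu(f)$ in $L^4$ for every continuous $f(x)$ of
polynomial growth. As $\av f=O(1)$, convergence in $L^1$ is enough. For bounded
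Lipschitz $f$ it follows from (A), because
$\av f=t_n^{-1}\int_0^{t_n}f(X_s)\,ds+O(h)$. By uniform approximation it holds
for continuous $f$ with compact support in $(\ell,r)$. If $\chi$ is such a
function with $0\le\chi\le1$, then for a general $f$ the Cauchy--Schwarz
inequality gives
\[
E|\av f-\av{f\chi}|\le C_f\,(1-E\av\chi)^{1/2}\longrightarrow
C_f\,(1-\mu(\chi))^{1/2},
\]
and we let $\chi\uparrow1$. Apply this result to $c(\cdot\,;\theta)$ and
$\partial_\theta c(\cdot\,;\theta)$ for each $\theta$. Then (\ref{sob}) with
$F=\av c-\mu(c)$ and bounded convergence show that $\av c=\mu(c)+o(1)$.

Finally, take $F=\av{c\,(Z^k-E_{i-1}Z^k)}$. Both $F$ and $\nabla F$ are averages
of $n$ martingale differences of order $O(1)$. By (B) their $L^4$-norms are at
most $Cn^{-1/2}$, uniformly on $K$. Since $nh^2\to\infty$, (\ref{sob}) yields
\[
\av{cZ^k}=\av{c\,E_{i-1}Z^k}+o(h).
\]
It remains to insert the moments from Lemma \ref{mom} and to apply the first
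assertion to $cb_0$ and $cv_0^2$.
\qed

We now expand $g$. In addition to $p$ and $q$, define
\[
e=g,\qquad a=\partial_tg,\qquad u=\partial_t\partial_yg,\qquad
w=\tfrac16\partial_y^3g,\qquad\text{all evaluated at }(0,x,x;\theta).
\]
By Condition \ref{cong}(2), these six functions and their first derivatives in
$\theta$ belong to $\CC$. Expand $g$ to first order at $t=0$. Then expand
$g(0,y,x;\theta)$ to third order, and $\partial_tg(0,y,x;\theta)$ to first order,
at $y=x$. The three remainders are $t^2$, $(y-x)^4$ and $t(y-x)^2$ times
functions of polynomial growth. With $t=h^2$ and $y-x=hZ$ this gives
\begin{equation}\label{taylor}
g=e+h\,pZ+h^2\big(a+\half qZ^2\big)+h^3\big(uZ+wZ^3\big)+O(h^4).
\end{equation}
The same argument applies to $\partial_\alpha g$ and $\partial_\beta g$. Thus
(\ref{taylor}) {\it may be differentiated once in $\theta$, term by term, and
the remainder is still $O(h^4)$}.

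\pf{Proof of Lemma \ref{ident}}
Condition \ref{conX} holds at every parameter value, so Lemma \ref{lln} and
(\ref{taylor}) are valid with any $\theta\in\Theta$ as the true value. Fix
$\theta$, evaluate all functions there, and let $\varphi(x)$ be continuous with
compact support in $(\ell,r)$. By (\ref{mart}),
$|E_\theta\av{\varphi g}|\le Ch^4$. By (\ref{taylor}) and Lemma \ref{lln},
$E_\theta\av{\varphi g}\to\int\varphi e\,\mu_\theta\,dx$. Since $\varphi$ is
arbitrary, $e$ is continuous and $\mu_\theta>0$, we get $e=0$. The same two
results now give
\[
0=\lim_n h^{-2}E_\theta\av{\varphi g}
=\int\varphi\,\big(a+bp+\half vq\big)\mu_\theta\,dx ,
\]
and hence $a+bp+\half vq=0$.
\qed

The next lemma puts (C) in the form in which we use it.

\begin{lem}\label{clt}
Let $U_i=O(1)$ be $\mathcal F_{t_i}$-measurable random vectors in $\R^2$,
depending on $n$. Suppose that $\av{UU^T}\toP\Lambda$, a constant matrix, and
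that $E_{i-1}U=O(\varepsilon_n)$ with $\sqrt n\,\varepsilon_n\to0$. Then
$\sqrt n\,\av U\toD N_2(0,\Lambda)$.
\end{lem}

\pf{Proof}
Replacing $U$ by $U-E_{i-1}U$ changes $\sqrt n\,\av U$ by
$O(\sqrt n\,\varepsilon_n)$ and $\av{UU^T}$ by $O(\varepsilon_n)$, so we may
assume that $E_{i-1}U=0$. For $z\in\R^2$, the martingale differences
$d_{ni}=z^TU_i/\sqrt n$ satisfy $\sum_id_{ni}^2\toP z^T\Lambda z$ and
$E\max_id_{ni}^4\le\sum_iEd_{ni}^4\le C/n$. Apply (C) and the Cram\'er--Wold
device.
\qed

\pf{Proof of Theorem \ref{th1}}
Put $\Gamma_n=G_n/(n\Delta_n)=h^{-2}\av g$ and
\[
\psi=a+b_0p+\half v_0q=(b_0-b)p+\half(v_0-v)q ,
\]
where the second equality is Lemma \ref{ident}. Since $e=0$, Lemma \ref{lln}
applied to (\ref{taylor}), to its derivative, and to
$h^{-2}gg^T=pp^TZ^2+O(h)$ gives
\begin{equation}\label{limits}
\Gamma_n=\gamma+o(1),\qquad
\partial_{\theta^T}\Gamma_n=\mu(\partial_{\theta^T}\psi)+o(1),\qquad
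h^{-2}\av{gg^T}=V+o(1).
\end{equation}
The three limits are continuous in $\theta$. The second expression for $\psi$
shows that at $\theta_0$ the first two limits are $0$ and $-S$.

Choose a closed disc $B\subseteq\Theta$, with centre $\theta_0$ and radius
$\rho$, on which $I+S^{-1}\mu(\partial_{\theta^T}\psi)$ has operator norm at
most $\frac14$. By (\ref{limits}), with probability tending to one,
\[
\sup_B\big\|I+S^{-1}\partial_{\theta^T}\Gamma_n\big\|\le\half,\qquad
|S^{-1}\Gamma_n(\theta_0)|\le\rho/2 .
\]
We work on this event, and define $\hat\theta_n$ arbitrarily outside it. The map
$\theta\mapsto\theta+S^{-1}\Gamma_n(\theta)$ is a contraction of $B$ into
itself. Its fixed point $\hat\theta_n$ is the only zero of $G_n$ in $B$. It is
measurable as a limit of iterates, and
$|\hat\theta_n-\theta_0|\le2|S^{-1}\Gamma_n(\theta_0)|\toP0$. For $K$ as in the
theorem, $|\gamma|$ is bounded away from zero on the compact set
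$K\setminus\operatorname{int}B$. With probability tending to one, $G_n$
therefore has no zero there, while $\hat\theta_n\in K$. This proves existence,
consistency and uniqueness, and (\ref{var1}) follows from (\ref{limits}).

Now go from $\theta_0$ to $(\hat\alpha_n,\beta_0)$ and from there to
$\hat\theta_n$. Both segments lie in $B$, within distance
$|\hat\theta_n-\theta_0|$ of $\theta_0$. Integration along them gives
\begin{equation}\label{lin}
-\Gamma_n(\theta_0)=H_n(\hat\theta_n-\theta_0),
\end{equation}
where the columns of $H_n$ are
\[
\int_0^1\partial_\alpha\Gamma_n\big(\alpha_0+\lambda(\hat\alpha_n-\alpha_0),
\beta_0\big)\,d\lambda,\qquad
\int_0^1\partial_\beta\Gamma_n\big(\hat\alpha_n,
\beta_0+\lambda(\hat\beta_n-\beta_0)\big)\,d\lambda .
\]
By (\ref{limits}) and consistency, $H_n\toP-S$.

Apply Lemma \ref{clt} to $U=g/h$ at $\theta_0$, with $\Lambda=V(\theta_0)$. By
(\ref{mart}) and the Markov property we can take
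$\varepsilon_n=\Delta_n^{\kappa-1/2}$, or $\varepsilon_n=0$ in the martingale
case. Thus
$\sqrt{n\Delta_n}\,\Gamma_n(\theta_0)=\sqrt n\,\av U\toD N_2(0,V(\theta_0))$,
and (\ref{lin}) gives (\ref{clt1}).
\qed

\pf{Proof of Theorem \ref{th2}}
Since $p_2=0$, we have $S_{21}=0$, so $S$ is invertible. If $\beta\ne\beta_0$,
then $\gamma_2(\theta)\ne0$. If $\beta=\beta_0$ and $\alpha\ne\alpha_0$, then
$\gamma_1(\theta)\ne0$. Hence Theorem \ref{th1} applies, and we keep the
notation of its proof.

By Lemma \ref{ident}, the second coordinate of (\ref{taylor}) is
\begin{equation}\label{g2}
h^{-2}g_2=\half q_2(Z^2-v)+h\big(u_2Z+w_2Z^3\big)+O(h^2).
\end{equation}
Let $U=(g_1/h,\,g_2/h^2)^T=\sqrt n\,D_ng$. Then $U_1=p_1Z+O(h)$ and
$U_2=\half q_2(Z^2-v)+O(h)$. Multiplying out and using Lemma \ref{lln}, we find
\begin{gather*}
\av{U_1^2}=W_1+o(1),\qquad
\av{U_1U_2}=\half\av{p_1q_2(Z^3-vZ)}+O(h)=o(1),\\
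\av{U_2^2}=\tfrac14\mu\big(q_2^2(3v_0^2-2v_0v+v^2)\big)+o(1)=W_2+o(1).
\end{gather*}
These limits are uniform on compact sets and continuous in $\theta$, which
proves (\ref{var2}). Lemma \ref{clt} applies to $U$ at $\theta_0$ with
$\varepsilon_n=\Delta_n^{\kappa-1}$, or $\varepsilon_n=0$ in the martingale
case. With $A_n=\sqrt n\,\diag(h,1)$ it gives
\begin{equation}\label{score}
A_n\Gamma_n(\theta_0)=\sqrt n\,\av U\toD
N_2\big(0,\diag(W_1(\theta_0),W_2(\theta_0))\big).
\end{equation}
In terms of the entries $H_{jk}$ of $H_n$, equation (\ref{lin}) reads
\begin{equation}\label{lin2}
-A_n\Gamma_n(\theta_0)=
\begin{pmatrix}H_{11}&hH_{12}\\ H_{21}/h&H_{22}\end{pmatrix}
A_n(\hat\theta_n-\theta_0).
\end{equation}
As $H_n\toP-S$, only the entry $H_{21}/h$ needs attention. Differentiate
(\ref{g2}) with respect to $\alpha$, on which $v$ does not depend, and use
Lemma \ref{lln}:
\begin{align*}
\partial_\alpha\Gamma_{n,2}
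&=\half\av{(Z^2-v)\,\partial_\alpha q_2}
+h\av{Z\,\partial_\alpha u_2+Z^3\,\partial_\alpha w_2}+O(h^2)\\
&=\half\av{(v_0-v)\,\partial_\alpha q_2}+o(h).
\end{align*}
The last average is zero on the line $\beta=\beta_0$, and $H_{21}$ is a mean of
$\partial_\alpha\Gamma_{n,2}$ over a segment of that line inside $B$. Hence
$H_{21}/h\toP0$. The matrix in (\ref{lin2}) thus converges in probability to
$-\diag(S_{11},S_{22})$, and (\ref{clt2}) follows from (\ref{score}).
\qed

\pf{Proof of Theorem \ref{th3}}
Substituting Condition \ref{eff} in the definitions gives
$S_{11}=W_1(\theta_0)=\mathcal I_1$ and $S_{22}=W_2(\theta_0)=\mathcal I_2$. The
covariance matrix in (\ref{clt2}) is therefore
$\diag(\mathcal I_1^{-1},\mathcal I_2^{-1})$. The two remaining limits are the
diagonal entries of (\ref{var2}).
\qed

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
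\setlength{\itemsep}{0pt}}
\item Bibby, B.~M. and S\o rensen, M. (1995). Martingale estimation functions
for discretely observed diffusion processes. {\it Bernoulli} {\bf 1}, 17--39.

\item Florens-Zmirou, D. (1989). Approximate discrete-time schemes for
statistics of diffusion processes. {\it Statistics} {\bf 20}, 547--557.

\item Genon-Catalot, V. and Jacod, J. (1993). On the estimation of the diffusion
coefficient for multi-dimensional diffusion processes. {\it Ann. Inst. H.
Poincar\'e Probab. Statist.} {\bf 29}, 119--151.

\item Gobet, E. (2002). LAN property for ergodic diffusions with discrete
observations. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 38},
711--737.

\item Hall, P. and Heyde, C.~C. (1980). {\it Martingale Limit Theory and Its
Application}. Academic Press.

\item It\^o, K. and McKean, H.~P. (1965). {\it Diffusion Processes and Their
Sample Paths}. Springer.

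\item Jacobsen, M. (2001). Discretely observed diffusions: classes of estimating
functions and small $\Delta$-optimality. {\it Scand. J. Statist.} {\bf 28},
123--149.

\item Jacod, J. and Protter, P. (2012). {\it Discretization of Processes}.
Springer.

\item Jacod, J. and S\o rensen, M. (2018). A review of asymptotic theory of
estimating functions. {\it Stat. Inference Stoch. Process.} {\bf 21}, 415--434.

\item Jakobsen, N.~M. and S\o rensen, M. (2017). Efficient estimation for
diffusions sampled at high frequency over a fixed time interval.
{\it Bernoulli} {\bf 23}, 1874--1910.

\item Jakobsen, N.~M. and S\o rensen, M. (2019). Estimating functions for
jump-diffusions. {\it Stochastic Process. Appl.} {\bf 129}, 3282--3318.

\item Kallenberg, O. (2002). {\it Foundations of Modern Probability}, 2nd ed.
Springer.

\item Kessler, M. (1997). Estimation of an ergodic diffusion from discrete
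observations. {\it Scand. J. Statist.} {\bf 24}, 211--229.

\item Kessler, M. and S\o rensen, M. (1999). Estimating equations based on
eigenfunctions for a discretely observed diffusion process. {\it Bernoulli}
{\bf 5}, 299--314.

\item Masuda, H. (2013). Convergence of Gaussian quasi-likelihood random fields
for ergodic L\'evy driven SDE observed at high frequency. {\it Ann. Statist.}
{\bf 41}, 1593--1641.

\item Nguyen, D. (2026). Exact and approximate maximum likelihood estimation for
multivariate diffusions under high-frequency sampling. arXiv:2611.22675.

\item S\o rensen, M. (2024). Efficient estimation for ergodic diffusion
processes sampled at high frequency. arXiv:2401.04689. Earlier version: CREATES
Research Paper 2007-46.

\item Yoshida, N. (1992). Estimation for diffusion processes from discrete
observation. {\it J. Multivariate Anal.} {\bf 41}, 220--242.

\item Yoshida, N. (2011). Polynomial type large deviation inequalities and
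quasi-likelihood analysis for stochastic differential equations. {\it Ann. Inst.
Statist. Math.} {\bf 63}, 431--479.

\item Yuan, K.-H. and Jennrich, R.~I. (1998). Asymptotics of estimating
equations under natural conditions. {\it J. Multivariate Anal.} {\bf 65},
245--260.
\end{list}

\end{document}
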